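# Exact Persistent Reductions in Regularized Loss Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A persistent reduction uses only the data to discard features that vanish in every solution of a whole class of regularized problems. Jalali (2020) obtained one from the extreme rays of a cone, assuming a geometric condition on the data, a regular loss, and a regularization parameter below a threshold. We remove the first two assumptions and determine the smallest possible reduction for that class on arbitrary data. We also remove the threshold for convex losses with a minimizer, and for the standard classification losses. In particular, one set of features, found by linear programming, contains the entire regularization paths of least squares, logistic regression and the support vector machine. For $p$ random unit features in $\mathbb R^n$, this set has at most $\exp((1+o(1))\sqrt{2n\log n})$ elements, however large $p$ is. The extreme ray set at the normalized response has at least $\frac14\min\{p,2^{n/2}/n\}$. We find the size of our set on the logarithmic scale and prove a matching lower bound for every persistent reduction of the same class.

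## 1 Introduction

**The Problem Statement.** Given $X=[x_1\ \cdots\ x_p]\in\mathbb R^{n\times p}$, a loss $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ and $\eta>0$, consider

$$\min_{\beta\in\mathbb R^p_+}\ F(\beta):=f(X\beta)+\eta\langle \mathbf 1,\beta\rangle. \tag{1.1}$$

Regularization by any level-bounded polyhedral gauge can be put in this form. For example, the matrix $[X,-X]$ gives the $\ell_1$ norm. We want a set of indices that depends only on $X$ and a reference point $y$, and that contains all optimal supports for a large class of pairs $(f,\eta)$.

Jalali [J20] introduced such *persistent reductions*, extending a result of Jalali and Willett [JW17] on affine constraints. The main theorem of [J20], recalled in Section 2.1, retains

$$\mathcal E(\alpha):=\{i:\ x_i-\alpha y\text{ spans an extreme ray of }\operatorname{cone}\{x_j-\alpha y:\ j\in[p]\}\}.$$

It needs each of $x_1,\dots,x_p,\alpha y$ to be a vertex of their convex hull. It also needs a subdifferentially regular loss that is minimized at $y$, and an upper bound on $\eta$.

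**The Guarantee.** Let $P:=\{\theta:X^T\theta\le\mathbf 1\}$. We give each nonempty $S\subseteq[p]$ the score

$$\nu(S):=\sup\{\langle\theta,y\rangle:\ \theta\in P,\ \langle\theta,x_i\rangle=1\ \ \forall i\in S\}, \tag{1.2}$$

where $\sup\emptyset=-\infty$. Write $\nu_i:=\nu(\{i\})$, and for $\tau>0$ put

$$\mathcal I(\tau):=\{i:\nu_i\ge\tau\}.$$

Thus $i\in\mathcal I(\tau)$ when a hyperplane through $x_i$ that misses the origin weakly separates $y/\tau$ from $\operatorname{conv}\{0,x_1,\dots,x_p\}$. We call such a feature *visible* from $y/\tau$.

Our main result, Theorem 3, attaches a *level* $\tau$ to a broad range of pairs $(f,\eta)$. It shows that $S$ is an optimal support for some pair of level $\tau$ if and only if $\nu(S)\ge\tau$. Nothing is assumed about the data.

**A Special Case of the Main Theorem.** Fix $y\ne0$, and let $\Pi u:=\max\{\langle y,u\rangle,0\}\,y/\|y\|_2^2$ be the projection onto the ray through $y$. Define

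$$\mathfrak C(y):=\{f:\ f\text{ is quasi-convex and }f(\Pi u)\le f(u)\text{ for all }u\}.$$

This class contains every nondecreasing function of $\|u-y\|_2$. For labels $y\in\{\pm1\}^n$ it also contains the logistic, hinge and exponential losses (Section 2.3).

> **Theorem 1 (Main result; simplified).** Let $X$ be arbitrary, and suppose $\mu:=\max_j\langle x_j,y\rangle>0$. For every $f\in\mathfrak C(y)$ and every $\eta>0$, every local minimizer of (1.1) is supported in
> $$\mathcal I_0:=\mathcal I\big(\|y\|_2^2/\mu\big).$$

**The Size of the Reduction.** The question of how many features survive is raised in [J20], with uniform random points on the sphere as a test case. We answer it in that model as the dimension grows.

Let $\mathcal U$ be the union of all optimal supports over $f\in\mathfrak C(y)$ and $\eta>0$. Every persistent reduction for this class must retain $\mathcal U$, and Theorem 1 gives $\mathcal U\subseteq\mathcal I_0$. Put

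$$\Lambda:=\sqrt{2n\log n},\qquad G:=\begin{cases}\log p,&\log p\le\Lambda/2,\\[2pt] \Lambda-\dfrac{\Lambda^2}{4\log p},&\log p>\Lambda/2.\end{cases}$$

> **Theorem 2 (Size on random designs).** Let $x_1,\dots,x_p$ be independent and uniform on the unit sphere of $\mathbb R^n$, and let $y\neq0$ be deterministic. Let $n\to\infty$, with any $p=p(n)\ge n$. For each $\epsilon>0$, with probability tending to one,
> $$G-\epsilon\Lambda\ \le\ \log|\mathcal U|\ \le\ \log|\mathcal I_0|\ \le\ G+\epsilon\Lambda, \tag{1.3}$$
> whereas
> $$|\mathcal E(1/\|y\|_2)|\ \ge\ \tfrac14\min\{p,\ 2^{n/2}/n\}. \tag{1.4}$$

The set in (1.4) is the one retained by [J20, Theorem 1]. If $p=\exp(n^c)$ with $1/2<c<1$, that set has at least $p/4$ elements, while $\mathcal I_0$ has $p^{o(1)}$.

**Main Contributions.** (i) We remove the geometric, regularity and rank assumptions from the main theorem of [J20], and extend the conclusion to local minimizers. (ii) We prove a converse, so that no further feature can be discarded for that class. (iii) We cover all $\eta>0$ for many losses, including some with no minimizer, which are outside the scope of [J20]. (iv) We determine the size of the best reduction for $\mathfrak C(y)$ on random designs.

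**Practicality and Applicability.** The set $\mathcal I(\tau)$ can be found with at most $p$ linear programs, each with at most $|\mathcal I(\tau)|+2$ constraints (Section 3). The loss is never evaluated.

Theorem 2 has two limitations. It concerns a response independent of the design; a feature strongly correlated with $y$ raises $\mu$ and may enlarge $\mathcal I_0$. Also, its lower bound is for the whole class $\mathfrak C(y)$, and a rule tailored to one loss may keep fewer features.

## 2 The Main Results

### 2.1 Preliminaries

A local minimizer of (1.1) is understood relative to $\mathbb R_+^p$ and has finite objective value. A function is quasi-convex if its sublevel sets are convex. We write $a_+=\max\{a,0\}$, and $\mathrm df(u)(w)$ for the subderivative [RW09, Definition 8.1].

The following lemma is Farkas' lemma together with linear programming duality for (1.2).

**Lemma 1.** *Let $Z(S):=\{z\in\mathbb R^p:z_j\ge0\ \forall j\notin S\}$.*

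- *If $\nu(S)=-\infty$, some $z\in Z(S)$ has $Xz=0$ and $\langle\mathbf 1,z\rangle<0$.*
- *If $\nu(S)$ is finite, it is attained, and some $z\in Z(S)$ has $Xz=y$ and $\langle\mathbf 1,z\rangle=\nu(S)$.*

**The Earlier Theorem.** Let $f$ be proper and lower semicontinuous (lsc), and let $\alpha>0$. Then [J20, Theorem 2] states that $\mathcal E(\alpha)$ contains all optimal supports under four hypotheses.

- **(J1)** There is $\psi_L\in\mathbb R$ such that, for all $u\in\operatorname{dom}f$ and $\lambda\in(0,1)$,
$$f((1-\lambda)u+\lambda y)\le f(u)-\lambda\,(f(u)-\psi_L)_+ .$$
- **(J2)** There are $\gamma\in[0,1]$, $h\in\mathbb R^n$ and $\psi_H\in\mathbb R$ with $f(u)-\gamma\,\mathrm df(u)(u)\ge\langle h,u\rangle+\psi_H$ on $\operatorname{dom}f$, such that $\bar\eta:=\max_j\langle-h,x_j\rangle$ satisfies
$$(1-\gamma)\eta\le\bar\eta<\alpha(\psi_H-\psi_L)-\gamma\eta.$$
- **(J3)** The problem is feasible and $f$ is subdifferentially regular on $X\mathbb R_+^p$. Either $X$ has rank $n$, or $f$ is convex and its domain cannot be separated from the range of $X$.
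- **(J4)** No column equals $\alpha y$, and each of $x_1,\dots,x_p,\alpha y$ is a vertex of the convex hull of these points.

Here (J1) combines the two inequalities of [J20, Setup 1]. Letting $\lambda\to1$ shows that an lsc loss satisfying (J1) is minimized at $y$. The problem then has a solution whenever it is feasible.

### 2.2 The Assumptions and the Main Theorem

Fix $X$, $y$ and $\tau>0$. We say that $(f,\eta)$ has **level $\tau$** if it satisfies at least one of the next two setups. A pair of level $\tau$ also has every smaller positive level.

> **Setup 1 (Radial descent).** There is $g:\operatorname{dom}f\to\mathbb R$ such that
> - $f((1-\lambda)u+\lambda y)\le f(u)-\lambda g(u)$ for all $u\in\operatorname{dom}f$ and $\lambda\in(0,1)$;
> - $g(X\beta)+\eta\langle\mathbf 1,\beta\rangle\ge\eta\tau$ at every nonzero local minimizer $\beta$.

For example, suppose the epigraph of $f$ is star-convex about $(y,\psi)$. Then $g=f-\psi$ works whenever $\inf F\ge\psi+\eta\tau$. So any lower bound on the optimal value that exceeds $\psi$ supplies a level.

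> **Setup 2 (Ray dominance).** The loss $f$ is quasi-convex, and for each $\beta\in\mathbb R_+^p$ there is $c\in[0,\langle\mathbf 1,\beta\rangle/\tau]$ with $f(cy)\le f(X\beta)$.

Setup 2 says that, at every budget, the single fictitious feature $y/\tau$ fits at least as well as the whole design. It does not involve $\eta$, and $f$ need not have a minimizer.

> **Theorem 3 (Main Theorem).** Let $X\in\mathbb R^{n\times p}$ and $y\in\mathbb R^n$ be arbitrary, and let $\tau,\alpha>0$.
>
> **(i)** If $(f,\eta)$ has level $\tau$, the support $S$ of every nonzero local minimizer of (1.1) satisfies $\nu(S)\ge\tau$. Hence $S\subseteq\mathcal I(\tau)$. If (1.1) has a solution, imposing $\beta_i=0$ for all $i\notin\mathcal I(\tau)$ changes neither its value nor its solution set.
>
> **(ii)** Conversely, every nonempty $S$ with $\nu(S)\ge\tau$ is the support of an optimal solution for a pair of level $\tau$ with a convex quadratic loss.
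>
> **(iii)** The union of all optimal supports, over all proper lsc $f$ and all $\eta$ satisfying (J1) and (J2), is exactly
> $$\{i:\ \nu_i>1/\alpha\}.$$
> The union is unchanged if local minimizers are included, or if only strongly convex quadratic losses are allowed. If (J4) holds, it is contained in $\mathcal E(\alpha)$.

*Proof.* We use the three propositions of Section 4. Part (i) follows from Proposition 4, because $\nu_i\ge\nu(S)$ for $i\in S$. Part (ii) is the first claim of Proposition 5.

For (iii), Proposition 6(a) and part (i) show that every local minimizer is supported in $\{i:\nu_i>1/\alpha\}$. The second claim of Proposition 5, with $S=\{i\}$, shows that each such index occurs for a strongly convex quadratic. The last assertion is Proposition 6(b). ∎

Part (iii) contains the earlier theorem. Quadratic losses that are convex satisfy (J3), so (iii) also identifies the smallest reduction for the class defined by (J1)–(J3).

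Hypothesis (J4) cannot be deleted if one keeps the extreme rays as the output. Take $X=[e_1,e_2,-e_1,-e_2]$, $y=(4,1)$, $f(u)=\|u-y\|_2^2$ and $0<\eta<8$. Then (J1)–(J3) hold with $\alpha=1$, $\gamma=1/2$, $h=-y$, $\psi_L=0$ and $\psi_H=17$. The solution has $\beta_1=4-\eta/2>0$, yet $\mathcal E(1)=\{2,4\}$. The scores are $(5,5,-3,3)$, so Theorem 1 gives $\mathcal I_0=\mathcal I(17/4)=\{1,2\}$. These are exactly the features on the regularization path.

### 2.3 Corollaries and Special Cases

**2.3.1 Proof of Theorem 1.** For $\beta\ge0$ we have $\Pi X\beta=cy$ with $0\le c\le\mu\langle\mathbf 1,\beta\rangle/\|y\|_2^2$. So every $f\in\mathfrak C(y)$ satisfies Setup 2 with $\tau=\|y\|_2^2/\mu$. Apply Theorem 3(i). ∎

**2.3.2 Example; Classification.** Let $y\in\{\pm1\}^n$ and $f(u)=\sum_kL(y_ku_k)$, where $L$ is convex and $L(s)\ge L(0)$ for $s\le0$. With $c=\langle y,u\rangle/n$, Jensen's inequality gives

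$$f(u)\ge nL(c)\ge nL(c_+)=f(\Pi u).$$

Thus the same set $\mathcal I_0$ serves all these losses and all $\eta$. The logistic and exponential losses have no minimizer, so they fail (J1) for every reference point.

**2.3.3 Example; Least Squares.** The map $\Pi$ projects onto a convex set containing $y$, so $\|\Pi u-y\|_2\le\|u-y\|_2$. Every nondecreasing function of $\|u-y\|_2$ therefore lies in $\mathfrak C(y)$.

Suppose the columns have unit norm, none equals $y/\|y\|_2$, and $\mu>0$. Then $\|y\|_2^2/\mu>\|y\|_2$, and Theorem 3(iii) gives $\mathcal I_0\subseteq\mathcal E(1/\|y\|_2)$. Hence the conclusion of [J20, Theorem 1] holds for all $\eta>0$, which settles the question of [J20, Appendix B] for such designs. For this particular loss, when (J4) holds, one can also remove the bound on $\eta$ by applying [J20, Theorem 2] to the unsquared norm with $\gamma=0$.

**2.3.4 Convex Losses with a Minimizer.**

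**Corollary 2.** *Let $f_0:\mathbb R^n\to\mathbb R$ be convex and minimized at $y$, with $f_0(0)>f_0(y)$. Let $-w\in\partial f_0(0)$, and suppose $m:=\max_j\langle w,x_j\rangle>0$. Let $f$ be any nondecreasing function of $f_0$. Then, for every $\eta>0$, the pair $(f,\eta)$ has level*

$$\tau=\big(f_0(0)-f_0(y)\big)/m .$$

*Proof.* Setup 2 is preserved by nondecreasing transformations, so it suffices to check it for $f_0$. Put $t=\langle\mathbf 1,\beta\rangle$. If $t\ge\tau$, take $c=1$. Otherwise take $c=t/\tau$. Convexity and the subgradient inequality give $f_0(cy)\le f_0(0)-tm\le f_0(X\beta)$. ∎

In the excluded cases $f_0(0)=f_0(y)$ and $m\le0$, zero is the only solution for $f_0$. As an example, for $f(u)=\|u-y\|_q^q$ with $q\ge1$, the choice $f_0(u)=\|u-y\|_q$ gives

$$\tau=\frac{\|y\|_q^q}{\max_j\langle x_j,\operatorname{sign}(y)|y|^{q-1}\rangle}.$$

## 3 Identifying the Visible Features

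We adapt the output-sensitive method of Clarkson [C94], which [J20] uses for extreme rays. The input includes a point $\theta_0\in P$ with $\langle\theta_0,y\rangle\ge\tau$. One may take $y/\mu$ in Theorem 1 and $w/m$ in Corollary 2. If no such point exists, $\mathcal I(\tau)$ is empty.

> **Algorithm 1.** Set $J=\emptyset$ and $R=[p]$. While $R\neq\emptyset$:
> 1. Pick $i\in R$. Look for $\theta$ with $\langle\theta,y\rangle\ge\tau$, $\langle\theta,x_i\rangle=1$, and $\langle\theta,x_j\rangle\le1$ for all $j\in J$.
> 2. If there is none, delete $i$ from $R$.
> 3. Otherwise, let $\theta'$ be the last point in $P$ on the segment from $\theta_0$ to $\theta$. Move every $k\in R$ with $\langle\theta',x_k\rangle=1$ into $J$.

**Proposition 3.** *Algorithm 1 ends with $J=\mathcal I(\tau)$. It solves at most $p$ linear programs, each with at most $|\mathcal I(\tau)|+2$ constraints. Step 3 costs $O(np)$ operations and runs at most $|\mathcal I(\tau)|$ times.*

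*Proof.* Step 1 tests a relaxation of $\nu_i\ge\tau$, so Step 2 never deletes a member of $\mathcal I(\tau)$. In Step 3, $\theta'$ certifies that each moved index lies in $\mathcal I(\tau)$.

It remains to see that Step 3 always moves an index. If $\theta'=\theta$, it moves $i$. Otherwise some constraint $k$ is tight at $\theta'$ and violated at $\theta$. Then $k\notin J$ and $k\in\mathcal I(\tau)$, so $k$ is still in $R$. ∎

## 4 The Three Main Ingredients of Theorem 3

The first proposition develops the exchange argument of [J20, Section 4]. There, an active feature is rewritten in terms of $y$ and the other features, and (J4) controls the coefficients. Here we take the exchange from Lemma 1 and let it point toward any nonnegative multiple of $y$.

**Proposition 4.** *If $(f,\eta)$ has level $\tau$ and $\beta\ne0$ is a local minimizer with support $S$, then $\nu(S)\ge\tau$.*

*Proof.* Put $u=X\beta$, $t=\langle\mathbf 1,\beta\rangle>0$ and $\nu=\nu(S)$. Suppose $\nu<\tau$, and take $z$ from Lemma 1.

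If $\nu=-\infty$, then $\beta+\lambda z$ is feasible for small $\lambda>0$. It has the same loss as $\beta$ and a smaller penalty, a contradiction.

So $Xz=y$ and $\langle\mathbf 1,z\rangle=\nu$. The negative entries of $z$ lie in $S$. Hence, for fixed $c\ge0$, the point $\beta_\lambda=(1-\lambda)\beta+\lambda cz$ is feasible for small $\lambda>0$, and

$$F(\beta_\lambda)-F(\beta)=f((1-\lambda)u+\lambda cy)-f(u)+\lambda\eta(c\nu-t). \tag{4.1}$$

Under Setup 1, take $c=1$. Then (4.1) is at most $\lambda(\eta\nu-g(u)-\eta t)\le\lambda\eta(\nu-\tau)<0$.

Under Setup 2, take the $c$ supplied there. By quasi-convexity, (4.1) is at most $\lambda\eta(c\nu-t)$. This is negative if $c=0$. It is also negative if $c>0$, since $c\nu<c\tau\le t$.

Both cases contradict local minimality. ∎

**Proposition 5.** *Let $S\ne\emptyset$. If $\nu(S)\ge\tau$, then $S$ is an optimal support for a pair of level $\tau$ with a convex quadratic loss. If $\nu(S)>1/\alpha$, then $S$ is an optimal support for a pair satisfying (J1) and (J2) with a strongly convex quadratic loss.*

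*Proof.* Take $\theta$ feasible in (1.2) such that $v:=\langle\theta,y\rangle$ satisfies $v\ge\tau$ in the first case and $v>1/\alpha$ in the second. Choose $\beta\ge0$ with support $S$ and $t:=\langle\mathbf 1,\beta\rangle\in(0,v)$. The residual $r=y-X\beta$ has $\langle\theta,r\rangle=v-t>0$.

Let $Q$ be the orthogonal projection onto $r^\perp$. For $\epsilon\ge0$ set

$$A=\theta\theta^T+\epsilon Q,\qquad f(u)=(y-u)^TA(y-u),\qquad\eta=2(v-t).$$

Then $-\nabla f(X\beta)=2Ar=\eta\theta$. So $\nabla F(\beta)=\eta(\mathbf 1-X^T\theta)$ is nonnegative and vanishes on $S$, and $\beta$ is optimal.

For the first claim take $\epsilon=0$. Corollary 2, with $f_0(u)=|\langle\theta,y-u\rangle|$, $w=\theta$ and $m=1$, gives level $v\ge\tau$.

For the second claim, (J1) holds with $\psi_L=0$. Moreover,

$$f(u)-\tfrac12\,\mathrm df(u)(u)=y^TAy-\langle Ay,u\rangle,$$

so in (J2) we take $\gamma=1/2$, $h=-Ay$ and $\psi_H=y^TAy$. At $\epsilon=0$, the required inequalities read

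$$v-t\le v<\alpha v^2-(v-t).$$

Both are strict when $t$ is close to $v$. Fix such a $\beta$. By continuity they persist for small $\epsilon>0$. For such $\epsilon$ the matrix $A$ is positive definite, because $\langle\theta,r\rangle\ne0$. ∎

To remove (J3) we use Nagumo's theorem [A91, Chapter 1] in the following form. Let $E$ be closed, and let $V$ be a Lipschitz vector field such that $V(z)$ lies in the Bouligand tangent cone $T_E(z)$ for all $z\in E$. Then every forward trajectory of $V$ that starts in $E$ stays in $E$.

**Proposition 6.**

*(a) If $f$ is proper and lsc and (J1), (J2) hold, then Setup 1 holds for some $\tau>1/\alpha$.*

*(b) If (J4) holds and $\nu_i>1/\alpha$, then $i\in\mathcal E(\alpha)$.*

*Proof.* (a) Let $\beta$ be a local minimizer, $u=X\beta$ and $t=\langle\mathbf 1,\beta\rangle$. We first show that

$$f(u)+\gamma\eta t\ge\langle h,u\rangle+\psi_H. \tag{4.2}$$

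For $\gamma=0$ this is part of (J2). For $\gamma>0$, let $E=\operatorname{epi}f$ and

$$V(w,s)=\big(w,\ (s-\langle h,w\rangle-\psi_H)/\gamma\big).$$

If $(w,s)\in E$, the last coordinate of $V(w,s)$ is at least $\mathrm df(w)(w)$ by (J2). Therefore

$$V(w,s)\in\operatorname{epi}\mathrm df(w)=T_E(w,f(w))\subseteq T_E(w,s).$$

The equality is [RW09, Theorem 8.2]. The inclusion holds because upward translations map $E$ into itself.

By Nagumo's theorem, the trajectory $(e^\lambda u,s(\lambda))$ starting at $(u,f(u))$ stays in $E$. Hence $F(e^\lambda\beta)\le s(\lambda)+\eta e^\lambda t$ for $\lambda\ge0$, with equality at $\lambda=0$. Local minimality gives $s'(0)+\eta t\ge0$, which is (4.2).

Now put $m=\bar\eta+\gamma\eta$ and $\tau=(\psi_H-\psi_L)/m$. By (J2), $m\ge\eta$ and $\tau>1/\alpha$. Since $\langle h,u\rangle\ge-\bar\eta t$, inequality (4.2) gives $f(u)-\psi_L\ge m(\tau-t)$. Thus

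$$(f(u)-\psi_L)_+\ge m(\tau-t)_+\ge\eta(\tau-t).$$

Together with (J1), this is Setup 1 with $g=(f-\psi_L)_+$.

(b) This calculation is essentially the one in [J20, Sections 4 and 5]. Under (J4) the cone is pointed. If $i\notin\mathcal E(\alpha)$, we can therefore write

$$x_i-\alpha y=\sum_{j\in\mathcal E(\alpha)}\lambda_j(x_j-\alpha y),\qquad\lambda_j\ge0.$$

Since $x_i$ is a vertex, $\sum_j\lambda_j>1$. For any $\theta\in P$ with $\langle\theta,x_i\rangle=1$, taking inner products gives

$$1-\alpha\langle\theta,y\rangle\le\Big(\sum_j\lambda_j\Big)\big(1-\alpha\langle\theta,y\rangle\big).$$

So $\langle\theta,y\rangle\le1/\alpha$, and $\nu_i\le1/\alpha$. ∎

## 5 More on the Size of the Reduction

This section proves Theorem 2. We may scale $y$ so that $\|y\|_2=1$. Let $\phi_i$ be the angle between $x_i$ and $y$. "With high probability" (w.h.p.) means with probability tending to one.

The proof compares two spherical caps. The viewpoint $\mu y$ lies at the depth of a cap holding about one sample point. The convex hull begins to block the view at the depth of a cap holding about $n$ sample points. The gap between these depths produces $\Lambda$.

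We use three standard facts.

- **(F1)** If $\omega$ is uniform on the unit sphere of $\mathbb R^k$ and $v$ is a unit vector, then $\mathbb P(|\langle v,\omega\rangle|\ge t)\le2e^{-kt^2/2}$ [B97, Lemma 2.2].
- **(F2)** For $m\le k$, all singular values of an $m\times k$ standard Gaussian matrix lie within $\sqrt m+t$ of $\sqrt k$, with probability at least $1-2e^{-t^2/2}$ [DS01, Theorem II.13].
- **(F3)** Suppose the number of $i$ with $\phi_i$ in a given interval has mean $M\to\infty$. Suppose each such $i$ has some property with conditional probability $1-o(1)$, uniformly in $x_i$. Then w.h.p. $(1-o(1))M$ of them have the property. This follows from Chebyshev's inequality for the total and Markov's inequality for the exceptions.

Since $p\ge n$, w.h.p. $\mu>0$. Least squares then has a nonzero solution for small $\eta$, so $1\le|\mathcal U|\le|\mathcal I_0|\le p$. This proves (1.3) when $\log p<\sqrt n$. In the proof of (1.3) we therefore assume $\log p\ge\sqrt n$.

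### 5.1 Spherical Caps

Let $d=n-1$, and let $\sigma(\phi)$ be the normalized measure of a cap of angular radius $\phi$. For $\phi\le\pi/2$, a change of variable gives

$$\sigma(\phi)=q(\phi)\sin^d\phi,\qquad q(\phi)=c_n\int_0^1\frac{t^{n-2}\,dt}{\sqrt{1-t^2\sin^2\phi}},\qquad \frac1{c_n}=\int_0^\pi\sin^{n-2}x\,dx\le\pi.$$

The function $q$ increases from $c_n/d$ to $1/2$, while $q(\phi)\cos\phi$ decreases. Consequently, with $\bar\phi=\min\{\phi,\pi/2\}$,

$$\frac{\sin^d\bar\phi}{\pi n}\le\sigma(\phi)\le\sin^d\bar\phi\qquad(0\le\phi\le\pi), \tag{5.1}$$

$$\Big(\frac{\sin b}{\sin a}\Big)^d\le\frac{\sigma(b)}{\sigma(a)}\le\Big(\frac{\sin b}{\sin a}\Big)^d\frac{\cos a}{\cos b}\qquad(0<a\le b<\pi/2). \tag{5.2}$$

Define the angle $a_\ell$ by $p\,\sigma(a_\ell)=e^\ell$, and set

$$s=\sin a_0,\qquad\rho=\cos a_0,\qquad\Delta=\frac{s^2}{n\rho}.$$

**Lemma 7.** *Uniformly for $|\ell|\le2\log n$,*

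$$\sin a_\ell=s\,e^{(\ell+o(1))/d},\qquad\cos a_\ell=\rho-(\ell+o(1))\Delta.$$

*Proof.* By (5.1), $s^d\le\pi n/p$. Since $\log p\ge\sqrt n$, this gives $\rho^2\ge n^{-1/2}$ for large $n$. The left inequality in (5.2) gives $|\log(\sin a_\ell/s)|\le|\ell|/d$. Hence $\cos^2a_\ell=\rho^2+O(\log n/n)$, and so $\cos a_\ell=\rho\,(1+O(\log n/\sqrt n))$.

The two sides of (5.2) now give the first formula. The second follows from $\rho-\cos a_\ell=(\sin^2a_\ell-s^2)/(\rho+\cos a_\ell)$. ∎

For $0<a<b<\pi/2$, define

$$\Phi(a,b):=b+\delta,\qquad\delta:=\arccos\frac{\cos b}{\cos a}.$$

A unit vector can be seen from $(\cos a)y$, past the centered ball of radius $\cos b$, only if its angle with $y$ is at most $\Phi(a,b)$. We verify this in Section 5.2.

**Lemma 8.**

*(a) $\sigma(\Phi(a,b))\le\pi n\,\sigma(b)\exp\sqrt{2n\log(\sigma(b)/\sigma(a))}$.*

*(b) If $a=a_{\ell_0}$ and $b=a_{\ell_1}$, with $\ell_0=o(\log n)$ and $\ell_1=(1+o(1))\log n$, then*

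$$\log\big(p\,\sigma(\Phi(a,b))\big)=G+o(\Lambda).$$

*Proof.* Put $\varepsilon=(1-\sin^2a/\sin^2b)^{1/2}$ and $T=\tan^2b$. Then $\tan\delta=\varepsilon\tan b$, and therefore

$$\sin\Phi=\frac{(1+\varepsilon)\sin b}{\sqrt{1+\varepsilon^2T}},\qquad\cos\Phi=(1-\varepsilon T)\cos b\cos\delta. \tag{5.3}$$

(a) For $0\le\delta'\le\delta$ we have $\sin(b+\delta')\le\sin b+\cos b\tan\delta=(1+\varepsilon)\sin b$. So (5.1) gives $\sigma(\Phi)\le\pi n\,\sigma(b)e^{d\varepsilon}$. By (5.2),

$$\varepsilon^2\le2\log\frac{\sin b}{\sin a}\le\frac2d\log\frac{\sigma(b)}{\sigma(a)}.$$

(b) Lemma 7 gives $d\varepsilon=(1+o(1))\Lambda$, and (5.1) gives $\log(p\sin^db)=O(\log n)$. Thus $T=1/(e^x-1)$ with $x=(2+o(1))(\log p)/n$. Since $0\le1/x-1/(e^x-1)\le1/2$,

$$\varepsilon T=(1+o(1))\frac{\Lambda}{2\log p}+o(1).$$

If $\varepsilon T>1$, then $\log p\le(1+o(1))\Lambda/2$ and $\Phi>\pi/2$. Hence $\log(p\,\sigma(\Phi))=\log p+O(1)$.

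If $\varepsilon T\le1$, then $\log p\ge(1-o(1))\Lambda/2$ and $\Phi\le\pi/2$. We have $\varepsilon^2T\le\varepsilon$ and $d\varepsilon^2=O(\log n)$. So (5.1) and (5.3) give

$$\log(p\,\sigma(\Phi))=d\varepsilon\Big(1-\frac{\varepsilon T}2\Big)+O(\log n)=\Lambda-\frac{\Lambda^2}{4\log p}+o(\Lambda).$$

The two branches of $G$ differ by $o(\Lambda)$ when $\log p=(1+o(1))\Lambda/2$, so both cases give the claim. ∎

### 5.2 The Upper Bound

The recursion in the next lemma is due to Hayakawa, Lyons and Oberhauser [HLO21, Proposition 10]. We include the argument because the spherical measure has no density in $\mathbb R^n$.

**Lemma 9.** *If $0<b<\pi/2$ and $\|v\|_2\le\cos b$, then*

$$\mathbb P\big(v\notin\operatorname{conv}\{x_1,\dots,x_m\}\big)\le\exp\big(n-m\sigma(b)/2\big).$$

*Proof.* Call the event $A_m$, and let $h_m$ be the point of the hull nearest to $v$. Put $D=\sigma(b)$. Every open halfspace containing $v$ has spherical measure at least $D$.

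On $A_m$, the point $h_m$ lies in a supporting hyperplane, so it is a convex combination of at most $n$ sample points. Deleting any other point leaves it unchanged. By exchangeability,

$$\mathbb P(A_m,\ h_m=h_{m-1})\ge(1-n/m)\,\mathbb P(A_m).$$

The event on the left requires $A_{m-1}$. It also requires $x_m$ to avoid the open halfspace $\{x:\langle x-h_{m-1},v-h_{m-1}\rangle>0\}$, which contains $v$. So its probability is at most $(1-D)\mathbb P(A_{m-1})$. For $m\ge2n/D$ we get

$$\mathbb P(A_m)\le\frac{1-D}{1-D/2}\,\mathbb P(A_{m-1})\le e^{-D/2}\,\mathbb P(A_{m-1}).$$

Iterating gives the bound for these $m$. For smaller $m$ it is trivial. ∎

*Proof of the upper bound in (1.3).* Let $a=a_{-\log\log n}$ and $\tau=1/\cos a$. We have $\mathbb P(\mu>\cos a)\le1/\log n$, so w.h.p. $\mathcal I_0\subseteq\mathcal I(\tau)$.

We claim that, for $a<b<\pi/2$,

$$\mathbb P(\nu_i\ge\tau\mid x_i)\le\exp\big(n-(p-1)\sigma(b)/2\big)\qquad\text{whenever }\phi_i>\Phi(a,b). \tag{5.4}$$

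Let $v$ be the point of least norm on the segment from $x_i$ to $y/\tau$. Suppose $\|v\|_2\ge\cos b$. Then $v/\|v\|_2$ has inner product at least $\cos b$ with both endpoints. It is therefore within angle $b$ of $x_i$ and within angle $\delta$ of $y$, which contradicts $\phi_i>b+\delta$. So there is $c>1$ with $\|cv\|_2\le\cos b$.

If $\nu_i\ge\tau$, some $\theta\in P$ has inner product at least $1$ with both endpoints. Then $\langle\theta,cv\rangle>1$, so $cv\notin\operatorname{conv}\{x_j:j\ne i\}$. Lemma 9 proves (5.4).

Define $b_k$ by $p\,\sigma(b_k)=5nk$ for $1\le k\le K$, where $K$ is the largest integer with $5nK<p/2$. Put $M_k=p\,\sigma(\Phi(a,b_k))$ for $k\le K$, and $M_{K+1}=p$. At $b=b_k$ the bound in (5.4) is at most $e^{-nk}$. Splitting according to the value of $\phi_i$ gives two estimates:

$$\mathbb E|\mathcal I(\tau)|\le M_1+pe^{-n},\qquad\mathbb E|\mathcal I(\tau)|\le M_1+\sum_{k=1}^KM_{k+1}e^{-nk}.$$

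If $\log p\le n$, the first estimate and Lemma 8(b) give $\mathbb E|\mathcal I(\tau)|\le e^{G+o(\Lambda)}$.

If $\log p>n$, then $G=\Lambda-o(\Lambda)$. Lemma 8(a) gives

$$M_k\le B\,k\,e^{\sqrt{2n\log k}},\qquad B:=5\pi n^2e^{\sqrt{2n\log(5n\log n)}}=e^{\Lambda+o(\Lambda)}.$$

This also holds for $k=K+1$, because $p\le10n(K+1)$. Since $\sum_{k\ge1}(k+1)e^{\sqrt{2n\log(k+1)}-nk}\to0$, the second estimate is at most $(1+o(1))B$.

In both cases Markov's inequality finishes the proof. ∎

The same proof applies to the signed design $[X,-X]$, with $\mathbb P(\mu>\cos a)$ and the expected count bounded by twice the values above.

### 5.3 The Lower Bound

We first give a criterion for membership in $\mathcal U$.

**Lemma 10.** *Suppose $\theta\in P$ satisfies $\langle\theta,x_i\rangle=\langle\theta,x_j\rangle=1$, $\langle\theta,y\rangle>0$ and $\langle\theta,y\rangle\langle x_j,y\rangle>1$. Then $i\in\mathcal U$.*

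*Proof.* Write $Qv=\langle y,v\rangle y$. For small $\lambda>0$, the point $u=(1-\lambda)x_j+\lambda x_i$ has $\langle\theta,Qu\rangle>1=\langle\theta,u\rangle$. Put

$$f_1(v)=-\langle\theta,v\rangle+\epsilon\|v-u\|_2^2,\qquad f=\max\{f_1,\ f_1\circ Q\},$$

with $\epsilon>0$ so small that $f_1(Qu)\le f_1(u)=-1$.

The loss $f$ is convex, and $f(Qv)=f_1(Qv)\le f(v)$. The convex function $c\mapsto f_1(cy)$ has negative derivative at $0$. So $f(0)\le f(Qv)$ when $\langle y,v\rangle<0$. Hence $f\in\mathfrak C(y)$.

Take $\eta=1$. For all $\beta\ge0$ we have $F(\beta)\ge\langle\mathbf 1-X^T\theta,\beta\rangle\ge0$. The point $\beta=(1-\lambda)e_j+\lambda e_i$ has $F(\beta)=0$, so it is optimal. ∎

The main step is to show that a cap holding nearly $n$ sample points can be emptied by tilting its boundary slightly. Fix

$$\ell=\log n-\sqrt{\log n},\qquad b=a_\ell,\qquad b'=a_{\ell+1}.$$

**Lemma 11 (Tilting).** *Let $H$ be a fixed two-dimensional subspace and $w\in H$ a unit vector. W.h.p. there is $\zeta\in H^\perp$ such that*

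$$\langle w+\zeta,x_j\rangle\le\cos b\qquad(j=2,\dots,p),$$

*with equality whenever $\langle w,x_j\rangle\ge\cos b$. The probability does not depend on $(H,w)$.*

*Proof.* The last statement is rotation invariance. Let $N=\{j\ge2:\langle w,x_j\rangle>\cos b'\}$.

*Step 1: placing the points of $N$ on the boundary.* We have $\mathbb E|N|\le e^{\ell+1}$, so w.h.p. $|N|\le3e^\ell=o(n)$. Also, w.h.p. no $j\ge 2$ has $\langle w,x_j\rangle>\cos a_{-\log n}$. Lemma 7 then gives, for all $j\in N$,

$$|\langle w,x_j\rangle-\cos b|\le3\Delta\log n,\qquad1-\langle w,x_j\rangle^2=(1+o(1))s^2.$$

Condition on the numbers $\langle w,x_j\rangle$. The component of $x_j$ in $H^\perp$ is $r_j\omega_j$, where the $\omega_j$ are independent uniform unit vectors in $H^\perp$ and

$$r_j^2=(1-\langle w,x_j\rangle^2)(1-\xi_j^2).$$

Here $\xi_j$ is one coordinate of a uniform unit vector in $\mathbb R^{n-1}$. By (F1), w.h.p. $|\xi_j|\le1/2$, and hence $r_j\ge s/2$, for all $j\in N$.

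The matrix with rows $\omega_j$, $j\in N$, is distributed as an $|N|\times(n-2)$ Gaussian matrix $\Gamma$ with its rows normalized. Its least singular value is at least $s_{\min}(\Gamma)/s_{\max}(\Gamma)$. By (F2), this ratio is w.h.p. at least $1/2$.

Let $\zeta\in H^\perp$ be the least-norm solution of

$$\langle\zeta,\omega_j\rangle=(\cos b-\langle w,x_j\rangle)/r_j\qquad(j\in N).$$

Then $\langle w+\zeta,x_j\rangle=\cos b$ on $N$, and

$$z:=\|\zeta\|_2\le2\sqrt{3e^\ell}\cdot\frac{6\Delta\log n}{s}=\frac{\kappa s}{\rho\sqrt n},\qquad\kappa:=12\sqrt{3e^\ell/n}\,\log n. \tag{5.5}$$

Our choice of $\ell$ gives $\kappa^2\log n\to0$.

*Step 2: no other point enters.* Condition now only on $N$ and $(x_j)_{j\in N}$. These determine $\zeta$ and whether Step 1 succeeds. The remaining points are independent and uniform on $\{x:\langle w,x\rangle\le\cos b'\}$, a set of measure at least $1/2$.

Consider the cap $C=\{x:\langle w+\zeta,x\rangle>\cos b\}$, with center $w'=(w+\zeta)/\sqrt{1+z^2}$. By (5.5) and Lemma 7, for large $n$,

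$$\frac{\cos b}{1+z^2}\ge\cos b-\rho z^2\ge\cos b-\kappa^2\Delta\ge\cos b'+\frac\Delta2. \tag{5.6}$$

In particular $C$ has angular radius at most $b'$, so its measure is at most $n/p$.

Write $w=w'/\sqrt{1+z^2}+w''$, where $w''\perp w'$ and $\|w''\|_2\le z$. For $x$ uniform in $C$, the direction $\omega$ of its component orthogonal to $w'$ is uniform. By (5.6),

$$\langle w,x\rangle\ge\cos b'+\Delta/2-\sin b'\,|\langle w'',\omega\rangle|.$$

So $\langle w,x\rangle\le\cos b'$ forces

$$|\langle w'',\omega\rangle|\ge\frac{\Delta}{3s}\ge\frac{\|w''\|_2}{3\kappa\sqrt n}.$$

By (F1), this occurs on a fraction of $C$ that is at most $2\exp(-(n-1)/(18\kappa^2n))=o(1/n)$. Each remaining point therefore lies in $C$ with conditional probability $o(1/p)$. A union bound finishes the proof. ∎

*Proof of the lower bound in (1.3).* We may assume $G>\epsilon\Lambda$, since otherwise $|\mathcal U|\ge1$ suffices. Let $a=a_{\log\log n}$. Condition on $x_1$, and suppose that $b\le\phi_1\le\Phi(a,b)=b+\delta$.

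Let $H=\operatorname{span}\{x_1,y\}$, and let $w$ be the point at angle $b$ from $x_1$ on the shorter arc from $x_1$ to $y$. Then

$$\langle w,x_1\rangle=\cos b,\qquad\langle w,y\rangle\ge\cos\delta=\frac{\cos b}{\cos a}.$$

Consider the unit vectors $x$ with $\langle x,y\rangle>\cos a$ and $\langle w-\langle w,y\rangle y,\,x\rangle\ge0$. All of them satisfy $\langle w,x\rangle\ge\cos b$. They form a set of measure at least $\sigma(a)/2=(\log n)/(2p)$, so w.h.p. this set contains some $x_j$ with $j\ge2$.

Take $\zeta$ from Lemma 11 and put $\theta=(w+\zeta)/\cos b$. Then

$$\theta\in P,\qquad\langle\theta,x_1\rangle=\langle\theta,x_j\rangle=1,\qquad\langle\theta,y\rangle\ge\frac1{\cos a}>\frac1{\langle x_j,y\rangle}.$$

By Lemma 10, $1\in\mathcal U$. This holds with conditional probability $1-o(1)$, uniformly in $x_1$.

By Lemma 8(b), the expected number of $i$ with $b\le\phi_i\le\Phi(a,b)$ is $p\,\sigma(\Phi(a,b))-e^\ell=e^{G+o(\Lambda)}$. Now apply (F3). ∎

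### 5.4 The Number of Extreme Rays

*Proof of (1.4).* We use the empty-ball argument familiar from Gabriel graphs [D88]. Define $b$ by $p\,\sigma(b)=1/n$, and suppose $\phi_i\le2b$.

With conditional probability at least $1-1/n$, the smallest closed cap containing $x_i$ and $y$ contains no other column. In that case $\langle x_i+y,x_j-y\rangle$ is zero for $j=i$ and negative for all other $j$. So $i\in\mathcal E(1)$.

The expected number of $i$ with $\phi_i\le2b$ is $p\,\sigma(2b)$. If $b\ge\pi/4$, this is at least $p/2$. Otherwise (5.2) bounds it below by $(2\cos b)^d/n\ge2^{d/2}/n$. Fact (F3) gives (1.4) and completes the proof of Theorem 2. ∎

## 6 Discussions

### 6.1 Other Persistent Reductions

Extensions to non-polyhedral gauges, and robust versions based on a depth for each feature, are proposed in [J20, Section 6.2]. The exchange argument gives a result of each kind.

**Non-polyhedral Gauges.** Replace the penalty and the constraint in (1.1) by $\eta\,r(\beta)$ for any gauge $r$. In the two setups, replace $\langle\mathbf 1,\beta\rangle$ by $r(\beta)$ and $\mathbb R^p_+$ by $\operatorname{dom}r$. For $a$ with $r(a)=1$, say that $\beta$ *uses* $a$ if $r(\beta-sa)=r(\beta)-s$ for some $s>0$.

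**Proposition 12.** *If $(f,\eta)$ has level $\tau$ and a local minimizer uses $a$, then*

$$\inf\{r(z)-k:\ k\ge0,\ X(z-ka)=y\}\ge\tau.$$

*Proof.* Suppose $(z,k)$ is feasible and $\nu:=r(z)-k<\tau$. For $c\ge0$ and small $\lambda>0$, set

$$\beta_\lambda=(1-\lambda)\beta+\lambda c(z-ka)=(1-\lambda)(\beta-sa)+\lambda cz+\big((1-\lambda)s-\lambda ck\big)a.$$

All three coefficients on the right are nonnegative, so $r(\beta_\lambda)\le(1-\lambda)r(\beta)+\lambda c\nu$. Hence (4.1) holds with "$\le$" and $t=r(\beta)>0$. The rest of the proof of Proposition 4 applies. ∎

**Approximate Solutions.** Define the depth of feature $i$ by

$$D_i:=\sup\{c\ge0:\ x_i+cy=Xz\text{ for some }z\ge0\text{ with }\langle\mathbf 1,z\rangle\le1+c\tau\}.$$

If $-\infty<\nu_i\le\tau$, then $D_i>0$: add a small multiple of the vector from Lemma 1 to $e_i$.

**Proposition 13.** *Suppose $\operatorname{epi}f$ is star-convex about $(y,\psi)$ and $F^\star:=\inf F>\psi+\eta\tau$. Then every $\beta\ge0$ with $F(\beta)<\infty$ satisfies*

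$$\sum_{i:\,\beta_i>0}D_i\beta_i\le\frac{F(\beta)-F^\star}{F^\star-\psi-\eta\tau}.$$

*Proof.* For each $i$, take any pair $(c_i,z^i)$ admissible in the definition of $D_i$. Put $C=\sum_ic_i\beta_i$ and $\tilde\beta=\sum_i\beta_iz^i/(1+C)$. Then

$$X\tilde\beta=\frac{X\beta+Cy}{1+C},\qquad\langle\mathbf 1,\tilde\beta\rangle\le\frac{\langle\mathbf 1,\beta\rangle+C\tau}{1+C}.$$

Hence $(1+C)F^\star\le(1+C)F(\tilde\beta)\le F(\beta)+C(\psi+\eta\tau)$. Rearrange and take suprema over the $c_i$. ∎

### 6.2 Future Directions

The losses built in Lemma 10 need not be separable. We do not know whether the margin losses of Section 2.3.2, taken alone, admit a persistent reduction of polynomial size on random designs. An analogue of Theorem 2 for a response generated by a sparse model is also open.

### 6.3 Connections

$\diamond$ *Persistent reductions.* The notion, the star-shaped condition on the loss and the rescaling of $y$ all come from [J20]. Section 5 of that paper relates extreme rays to facets near $y$ under (J4), and is the closest precursor of the score (1.2).

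$\diamond$ *Visibility and selectable models.* Deutsch, Hundal and Zikatanov [DHZ13] study visible points of convex sets and their role in best approximation. Ewald and Schneider [ES20] characterize the models that the lasso selects for some response. In our notation their condition is $\nu(S)>-\infty$, up to the choice of signs. They fix the loss and vary the response, while Theorem 3 fixes the response and varies the loss.

$\diamond$ *Safe screening.* Safe rules [EVR12, FGS15, TEDH22] enclose the dual solution of a given convex problem in a simple region, usually a ball or a ball cut by a halfspace. For convex losses, our reduction can be read as screening with the region $P\cap\{\theta:\langle\theta,y\rangle\ge\tau\}$. This region is shared by a whole class of problems, and Theorem 3(ii) shows that the resulting test is exact for the class. Proposition 4 needs no duality for the loss, so it also covers non-convex problems.

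$\diamond$ *Random polytopes.* In fixed dimension, the expected number of extreme rays has a finite limit as $p\to\infty$; see [KTZ20] and its use in [J20]. Bonnet and O'Reilly [BO22] study the facets of spherical random polytopes in growing dimension. The idea of comparing a random hull with a region defined by halfspace depth goes back at least to Dyer, Füredi and McDiarmid [DFM92]. Theorem 2 uses this comparison in a narrow window, between caps holding one sample point and caps holding $n$.
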